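\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\cI}{\mathcal{I}}

\title{Context Has an Exact Price:\\ Sharp Information Floors in Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model that uses context to choose among the tokens of a category must keep its
features dispersed. Abrahao proved such an information floor for two-token categories,
conjectured a general version with a constant that decays with category size, and left
the sharp constant open. We determine it for every category size and every token
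marginal. If the head rows have diameter $\Delta$, dispersion $D$ and conditional
information $I$ satisfy $\Delta^2D\ge\gamma(\beta)I$, where $\beta$ is the lighter mass in
the most even split of the category and $\gamma$ is an explicit one-variable infimum. The
constant is at least $8$, has no other dependence on category size, and grows with
imbalance. At high information the floor is no longer linear. With rows in a ball of
radius $R$ and $R^2D\le r^2$, the largest possible information is
$r-\log r-1+O(r^2e^{-r})$. We find it exactly along an infinite sequence of budgets, at
which a regular simplex is optimal among heads of all sizes and dimensions. Finally, we
give sharp floors for the two components of dispersion. The floor on the spread of token
means is quadratic in $I$, and no linear floor holds for that component.
\end{abstract}

\section{Introduction}

In neural collapse, the features of a class converge to a single point \cite{papyan}. The
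features of a language model stay spread out \cite{wu}, and Abrahao \cite{abrahao}
proposed a reason. Group the vocabulary into categories. If the choice of token inside a
category depends on context, a linear head can express that choice only through features
that vary. For a category of two tokens whose head rows are at distance $\Delta$, the
information floor of \cite{abrahao} reads
\begin{equation}\label{eq:old}
\Delta^2D\;\ge\;16\,\bar q(1-\bar q)\,I .
\end{equation}
Here $D$ is the feature variance within the category, $\bar q$ is the marginal probability
of one token, and $I=I(\text{token};\text{context}\mid\text{category})$.

Real categories have hundreds or thousands of tokens. For $m$ tokens with rows of norm at
most $R$, Conjecture~1 of \cite{abrahao} asserts $D\ge c(m,\bar q)I/R^2$. That paper
anticipates a constant of order $\min_c\bar q_c/m$ and leaves its sharp form open. It also
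asks for a bound on the separate components of $D$, since the component that tracks $I$ in
its experiments is the spread of the token means.

The existence of some constant is the easy part. A known bound from differential privacy
yields $\Delta^2D\ge8I$ for all $m$ (Section~\ref{sec:related}). That bound ignores the
marginal, and it has the wrong order of growth when $I$ is large. We find the correct
dependence on the marginal and the correct growth in $I$.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{The sharp constant.} For every $m$ and every marginal $\bar q$, the best
constant in the linear floor is $\gamma(\beta(\bar q))$ (Theorem~\ref{thm:linear}).
Already for $m=2$ this improves \eqref{eq:old} by a factor of at least two, and by an
unbounded factor as the marginal becomes skewed.
\item \textbf{The nonlinear floor.} We determine the largest information compatible with
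a large dispersion budget up to an exponentially small error. For each $m\ge2500$ there
is a budget at which the regular simplex with $m$ vertices is exactly optimal
(Theorem~\ref{thm:curve}).
\item \textbf{The components.} For calibrated models, the dispersion $B$ of token means
satisfies $R^2B\ge I^2$, and this is best possible at every value of $I$. Within-token
variance obeys a linear floor in a residual information (Theorem~\ref{thm:parts}).
\end{enumerate}

\paragraph{What is proved and what remains open.}
All three theorems have complete proofs, with two scalar lemmas deferred to
Appendix~\ref{app:proofs}. The floors make no assumption about training, and we report no
new measurements. At intermediate budgets we bound the nonlinear floor but do not
determine it.

\section{The linear floor: the sharp constant for every marginal}

\paragraph{Setup.}
Fix a category $S$ with $m\ge2$ tokens. A \emph{model} consists of rows
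$\delta_c\in\mathbb R^d$, offsets $b_c\in\mathbb R$, and a random feature
$h\in\mathbb R^d$ with finite second moment. Its within-category conditional is
\[
q_h(c)=\exp\bigl(b_c+\delta_c^\top h-\Lambda(h)\bigr),\qquad
\Lambda(h)=\log\sum_{c\in S}e^{b_c+\delta_c^\top h}.
\]
Logarithms are natural. Put $\bar q=\E q_h$, $\mu=\E h$, and
\[
D=\E\|h-\mu\|^2,\qquad I=\E\,\KL(q_h\|\bar q),\qquad L=\E\,\KL(\bar q\|q_h).
\]
The quantity $L$ is the lautum information \cite{palomar}. It is finite because
$|\log q_h(c)|$ grows at most linearly in $\|h\|$. Let $\Delta$ be the diameter of the set
of rows and $R$ the radius of the smallest ball containing them. Translating all rows by
one vector does not change $q_h$, so we may assume $\|\delta_c\|\le R$ when convenient.
The \emph{margin dispersion} is
\[
T=\E\,\omega(h)^2,\qquad \omega(h)=\max_{c,c'}\,(\delta_c-\delta_{c'})^\top(h-\mu).
\]
It satisfies $T\le\Delta^2D\le4R^2D$. For $m=2$ it is the variance of the logit
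difference, which is the quantity measured in \cite{abrahao}.

Write $\kl(x\|p)$ for the divergence between Bernoulli laws and
$\logit x=\log\frac{x}{1-x}$. Define
\[
\beta(\bar q)=\max_{A\subseteq S}\min\{\bar q(A),1-\bar q(A)\},\qquad
\gamma(p)=\inf_{x\in(0,1),\,x\ne p}\frac{(\logit x-\logit p)^2}{\kl(x\|p)} .
\]
The first is the balance coefficient of Ordentlich and Weinberger \cite{ow}.

\begin{theorem}[Sharp information floor]\label{thm:linear}
\textup{[PROVED]}
\begin{enumerate}
\item[(i)] Every model satisfies $\Delta^2D\ge T\ge\gamma(\beta(\bar q))\,I$.
\item[(ii)] For every $m\ge2$ and every strictly positive distribution $\bar q$ on $S$,
the infimum of $\Delta^2D/I$ over models with marginal $\bar q$ and $I>0$ equals
$\gamma(\beta(\bar q))$. This remains true if the offsets must vanish and the rows must
sum to zero.
\item[(iii)] The function $\gamma$ is nonincreasing on $(0,\frac12]$, with
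$\gamma(\frac12)=8$ and $\gamma(p)\sim\log(1/p)$ as $p\to0$.
\end{enumerate}
\end{theorem}

The proof writes $I+L$ as a covariance and controls that covariance by a weighted sum of
$I$ and $L$. With the right weight, nothing is lost.

\subsection{A covariance identity and a mixed Pinsker inequality}

\begin{lemma}[Covariance identity; cf.\ \cite{aminian15,aminian21}]\label{lem:cov}
\[
I+L=\E\sum_c\bigl(q_h(c)-\bar q_c\bigr)\,\delta_c^\top(h-\mu).
\]
\end{lemma}

\begin{proof}
We have $I+L=\E\sum_c(q_h(c)-\bar q_c)\log(q_h(c)/\bar q_c)$. The logarithm is
$\delta_c^\top(h-\mu)$ plus a function of $c$ alone plus a function of $h$ alone. These
two functions contribute nothing, because $q_h(c)-\bar q_c$ has mean zero for each $c$ and
sums to zero for each $h$.
\end{proof}

Let $\phi(z)=1/(z(1-z))$. For $p,x\in(0,1)$ put $z_u=(1-u)p+ux$ and
\[
f(p,x)=\int_0^1(1-u)\,\phi(z_u)\,du,\qquad g(p,x)=\int_0^1u\,\phi(z_u)\,du .
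\]
The negative binary entropy has first derivative $\logit$ and second derivative $\phi$, so
Taylor's formula gives
\begin{equation}\label{eq:taylor}
\kl(x\|p)=(x-p)^2f,\qquad \kl(p\|x)=(x-p)^2g,\qquad \logit x-\logit p=(x-p)(f+g).
\end{equation}
Hence $\gamma(p)=\inf_x(f+g)^2/f$, where by continuity $x=p$ may be included. For
$\alpha\in[0,1]$ define
\[
\lambda_\alpha(p)=\inf_{x\in(0,1)}\bigl(\alpha f(p,x)+g(p,x)\bigr).
\]

\begin{lemma}[Mixed Pinsker inequality]\label{lem:pinsker}
The function $\lambda_\alpha$ is nonincreasing on $(0,\frac12]$. For strictly positive
distributions $q,\bar q$ on $S$ at total variation distance $\tau=\frac12\|q-\bar q\|_1$,
\[
\alpha\,\KL(q\|\bar q)+\KL(\bar q\|q)\;\ge\;\lambda_\alpha(\beta(\bar q))\,\tau^2 .
\]
\end{lemma}

\begin{proof}
The function $\phi$ is convex and symmetric about $\frac12$. So $f$ and $g$ are jointly
convex and invariant under $(p,x)\mapsto(1-p,1-x)$. It follows that $\lambda_\alpha$ is
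convex and symmetric about $\frac12$, and hence nonincreasing on $(0,\frac12]$.

Suppose $q\ne\bar q$, and let $A=\{c:q_c>\bar q_c\}$, $p=\bar q(A)$ and $x=q(A)$. Then
$x-p=\tau$. By data processing and \eqref{eq:taylor}, the left side is at least
$\lambda_\alpha(p)\tau^2$. Since $\min\{p,1-p\}\le\beta(\bar q)$, we have
$\lambda_\alpha(p)\ge\lambda_\alpha(\beta(\bar q))$.
\end{proof}

\begin{lemma}[Choice of weight]\label{lem:weight}
For each $p\in(0,\frac12]$ there is $\alpha\in[0,\frac12)$ with
$4(1-\alpha)\lambda_\alpha(p)\ge\gamma(p)$.
\end{lemma}

\begin{proof}
If $p=\frac12$, take $\alpha=0$. Since $\phi\ge4$ we have $4\lambda_0\ge8$. At $x=p$ we
have $f=g=2$, so $\gamma(\frac12)\le8$.

Let $p<\frac12$, and let primes on $f$ and $g$ denote derivatives in $x$. For
$x\in[p,1-p]$,
\[
f-g=\int_0^{1/2}(1-2u)\bigl(\phi(z_u)-\phi(z_{1-u})\bigr)\,du\;\ge\;0,
\]
because $z_u\le z_{1-u}$ and $z_u+z_{1-u}\le1$. Equality holds at $x=p$ and at $x=1-p$.
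Next, $g'=\int_0^1u^2\phi'(z_u)\,du$. At $x=p$ this equals $\phi'(p)/3<0$. At $x=1-p$ it
equals $\int_{1/2}^1(2u-1)\phi'(z_u)\,du>0$. So $(f-g)f'+2fg'$ vanishes at some
$x_*\in(p,1-p)$.

Set $\alpha=(f-g)/(2f)$, evaluated at $x_*$. Then $\alpha\in[0,\frac12)$, and
$\alpha f'+g'=0$ at $x_*$. By convexity $x_*$ minimizes $\alpha f+g$. Evaluating at $x_*$,
\[
4(1-\alpha)\lambda_\alpha(p)=4\cdot\frac{f+g}{2f}\cdot\frac{f+g}{2}
=\frac{(f+g)^2}{f}\ge\gamma(p).\qedhere
\]
\end{proof}

\subsection{The floor and its optimality}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Write $\beta=\beta(\bar q)$.

(i) Assume $I>0$. Let $\tau(h)=\frac12\|q_h-\bar q\|_1$ and $V=\E\tau(h)^2>0$. The sum in
Lemma~\ref{lem:cov} is at most $\tau(h)\omega(h)$, so $(I+L)^2\le VT$ by Cauchy--Schwarz.
Lemma~\ref{lem:pinsker} gives $\alpha I+L\ge\lambda_\alpha(\beta)V$. Therefore
\[
VT\ge\bigl((1-\alpha)I+(\alpha I+L)\bigr)^2\ge4(1-\alpha)I\,(\alpha I+L)
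\ge4(1-\alpha)\lambda_\alpha(\beta)\,IV .
\]
Dividing by $V$,
\begin{equation}\label{eq:allalpha}
T\ge4(1-\alpha)\lambda_\alpha(\beta)\,I\qquad\text{for every }\alpha\in[0,1].
\end{equation}
Lemma~\ref{lem:weight} now gives (i).

(ii) Choose $A$ with $\bar q(A)=\beta$ and take $d=1$. For $c\in A$ let $\delta_c=1$ and
$b_c=\log(\bar q_c/\beta)$. For $c\notin A$ let $\delta_c=0$ and
$b_c=\log(\bar q_c/(1-\beta))$. Then $\Delta=1$ and $\logit q_h(A)=h$, and $q_h$ is
proportional to $\bar q$ on $A$ and on its complement. Fix $x\ne\beta$. For small
$\varepsilon>0$ let
\[
h=\logit x\ \text{ with probability }\varepsilon,\qquad
h=\logit\frac{\beta-\varepsilon x}{1-\varepsilon}\ \text{ otherwise}.
\]
The marginal is exactly $\bar q$, and
\[
D=\varepsilon(\logit x-\logit\beta)^2+O(\varepsilon^2),\qquad
I=\varepsilon\,\kl(x\|\beta)+O(\varepsilon^2).
\]
Let $\varepsilon\to0$ and take the infimum over $x$. To remove the offsets, use rows
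$(\delta_c,\xi b_c)$ and features $(h,1/\xi)$ in $\mathbb R^2$. This preserves the
conditionals and $D$, and $\Delta\to1$ as $\xi\to0$. Subtracting the average row then
makes the rows sum to zero.

(iii) By \eqref{eq:allalpha} and (ii), $4(1-\alpha)\lambda_\alpha\le\gamma$ on
$(0,\frac12]$ for every $\alpha$. With Lemma~\ref{lem:weight} this gives
$\gamma=\max_\alpha4(1-\alpha)\lambda_\alpha$. Hence $\gamma$ is nonincreasing, and
$\gamma(\frac12)=8$ by the first paragraph of the proof of that lemma. Taking
$\alpha=\frac12$ gives, for $p<\frac12$,
\[
\gamma(p)\ge\inf_{x\ne p}\frac{\kl(x\|p)}{(x-p)^2}=\frac{1}{1-2p}\log\frac{1-p}{p},
\]
where the equality is the binary case of the refined Pinsker inequality \cite{ow}. In the
other direction, each fixed $x\in(0,1)$ gives $\gamma(p)\le(1/x+o(1))\log(1/p)$ as
$p\to0$. Let $x\to1$.
\end{proof}

\begin{remark}[The conjectured constant]
Conjecture~1 of \cite{abrahao} is normalized by the largest norm of the centered rows,
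which lies between $\Delta/2$ and $\Delta$. It therefore holds with
$c(m,\bar q)=\gamma(\beta)/4\ge2$, and the best constant in that normalization is at most
$\gamma(\beta)$. The construction in (ii) shows that it is exactly $\gamma(\beta)/4$
whenever a set of mass $\beta$ contains half of the tokens. For uniform marginals the
anticipated rate was too small by a factor of order $m^2$.
\end{remark}

\section{The nonlinear floor: the simplex is optimal}

The examples in Theorem~\ref{thm:linear}(ii) carry little information. Each nat costs more
when there are many. For $r>0$ let
\[
\cI(r)=\sup\{I:\ R^2D\le r^2\},
\]
where the supremum runs over models of all sizes $m$ and dimensions $d$. Put
\[
\kappa(\pi,t)=\frac{\pi te^t}{1-\pi+\pi e^t}-\log(1-\pi+\pi e^t),\qquad
G(s)=\sup_{0<\pi<1}\kappa\Bigl(\pi,\frac{s}{1-\pi}\Bigr)\quad(s\ge0).
\]
Thus $\kappa(\pi,t)$ is the divergence from the original distribution after the logits on
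a set of mass $\pi$ are raised by $t$.

The \emph{simplex model} with parameters $(m,r)$ has $m$ unit rows with pairwise inner
products $-1/(m-1)$, zero offsets, and $h=r\delta_j$ for a uniformly random $j$. Its
marginal is uniform, and
\begin{equation}\label{eq:simplex}
R=1,\qquad D=r^2,\qquad I=\kappa\Bigl(\frac1m,\frac{r}{1-1/m}\Bigr).
\end{equation}

\begin{theorem}[Information at a given dispersion]\label{thm:curve}
\textup{[PROVED]}
\begin{enumerate}
\item[(i)] $\cI(r)\le r^2/2$ for $r\le1$, and $\cI(r)\le r-\frac12$ for $r\ge1$. In
particular $R^2D\ge(I+\frac12)^2$ whenever $I\ge\frac12$.
\item[(ii)] $\cI(r)\le G(r)$ for all $r\ge10$.
\item[(iii)] For every integer $m\ge2500$ there is $r_m\ge10$ such that
$\cI(r_m)=G(r_m)$, and the simplex model $(m,r_m)$ attains the supremum. The sequence
$r_m$ increases to infinity.
\item[(iv)] $\cI(r)=r-\log r-1+O(r^2e^{-r})$ as $r\to\infty$.
\end{enumerate}
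\end{theorem}

We need two facts about $G$, both proved in Appendix~\ref{app:proofs}.

\begin{lemma}[One-sided tilts]\label{lem:tilt}
Let $\nu$ be a strictly positive distribution on $S$, let $z\in\mathbb R^S$, and let
$q_c\propto\nu_ce^{z_c}$. Then $\KL(q\|\nu)\le G(\max_cz_c-\sum_c\nu_cz_c)$.
\end{lemma}

\begin{lemma}[The curve $G$]\label{lem:G}
For $t>0$ define
\[
P=2\cosh t-2-t^2,\quad \pi(t)=\frac{t-1+e^{-t}}{P},\quad n=t\,\pi(t),\quad
a=\frac{1-e^{-t}}{t},\quad \eta=\frac1{1+n}.
\]
Both $n$ and $\pi$ decrease strictly from $\infty$ to $0$. For $s>0$ let $t$ be the unique
solution of $t-n(t)=s$. Then
\[
G(s)=\kappa(\pi(t),t)=\frac1a-\eta+\log(a\eta),\qquad G'(s)=\eta(1-a\eta)\in(0,1).
\]
Moreover, $G'(s)\ge0.89$ for $s\ge10$, and $G''(s)\le1.4\,s^{-3/2}$ for $s\ge2.5$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
If $R=0$ then $I=0$. Otherwise translate and rescale so that $\|\delta_c\|\le1$ and
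$D\le r^2$. Write $M(h)=\nabla\Lambda(h)=\sum_cq_h(c)\delta_c$.

(i) Let $\sigma^2=\E\|M(h)-\E M(h)\|^2\le1$. Lemma~\ref{lem:cov} gives $I+L\le\sigma r$.
Since $\|M(h)-\E M(h)\|\le\|q_h-\bar q\|_1$, Pinsker's inequality gives $L\ge\sigma^2/2$.
So $I\le\max_{0\le\sigma\le1}(\sigma r-\sigma^2/2)$.

(ii) We compare $q_h$ with the conditional at a point slightly displaced from the mean.
Let $h_0$ minimize the strongly convex function $\Lambda(x)+\|x-\mu\|^2/(2r)$, and put
$M_0=M(h_0)$. Stationarity says that $\mu-h_0=rM_0$. For a given $h$ put
\[
v=h-h_0,\qquad \rho=\|h-\mu\|=\|v-rM_0\|,\qquad s=\max_c\delta_c^\top v-M_0^\top v .
\]
Then $0\le s\le\|v\|-M_0^\top v$. If $v\ne0$, projection onto $v$ gives
\[
\rho\;\ge\;\|v\|-\frac{r\,M_0^\top v}{\|v\|}\;\ge\;\|v\|+\frac{rs}{\|v\|}-r
\;\ge\;2\sqrt{rs}-r .
\]
Hence $s\le\hat s:=(\rho+r)^2/(4r)$, and this also holds when $v=0$. Apply
Lemma~\ref{lem:tilt} with $\nu=q_{h_0}$ and $z_c=\delta_c^\top v$. Since $G$ is
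nondecreasing,
\[
I=\E\,\KL(q_h\|q_{h_0})-\KL(\bar q\|q_{h_0})\le\E\,G(\hat s).
\]
On $[r/4,\infty)$ consider $\Phi(x)=G(x)-2G'(r)(x-\sqrt{rx})$. We have $\Phi(r)=G(r)$ and
$\Phi'(r)=0$. Since $r\ge10$ and $x\ge2.5$, Lemma~\ref{lem:G} gives
\[
x^{3/2}\Phi''(x)=x^{3/2}G''(x)-\tfrac12G'(r)\sqrt r\le1.4-0.445\sqrt{10}<0 .
\]
So $\Phi\le G(r)$ on this interval. Finally, $\hat s\ge r/4$ and
$\hat s-\sqrt{r\hat s}=(\rho^2-r^2)/(4r)$. Therefore
\[
I\le G(r)+\frac{G'(r)}{2r}\,(D-r^2)\le G(r).
\]

(iii) Let $t_m$ solve $\pi(t_m)=1/m$, and let $r_m=t_m-n(t_m)=(1-1/m)t_m$. This sequence
increases to infinity. By \eqref{eq:simplex} and Lemma~\ref{lem:G}, the simplex model
$(m,r_m)$ has $I=G(r_m)$. We have $\pi(10.01)>9.01/22200>1/2500$. So $m\ge2500$ implies
$t_m>10.01$ and $r_m>10$, and (ii) applies.

(iv) As $t\to\infty$, $n=O(t^2e^{-t})$ and $1/a=t+O(te^{-t})$. Lemma~\ref{lem:G} then
gives $G(r)=r-\log r-1+O(r^2e^{-r})$. Also $\pi(t)\sim te^{-t}$ and
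$(\log\pi)'(t)\to-1$. Hence $t_{m+1}-t_m=O(1/m)$ and
$r_{m+1}-r_m=O(1/m)=O(r_me^{-r_m})$. For $r_m\le r\le r_{m+1}$ with $m\ge2500$,
monotonicity of $\cI$ and $G'<1$ give
\[
G(r)\ge\cI(r)\ge G(r_m)\ge G(r)-(r_{m+1}-r_m).\qedhere
\]
\end{proof}

\section{The components: identity dispersion and within-token variance}

Let $y\in S$ be the observed next token, with any joint law of $(h,y)$. Put
$\mu_y=\E[h\mid y]$. Then $D=B+W$, where
\[
B=\E\|\mu_y-\mu\|^2,\qquad W=\E\|h-\mu_y\|^2
\]
are the identity dispersion and the within-token variance of \cite{abrahao}. Let
$\ell=-\E\log q_h(y)$ be the within-category cross-entropy. Let $c$ be drawn from $q_h$,
independently of $y$ given $h$. Call the model \emph{calibrated} if $y$ also has law $q_h$
given $h$. In that case $H(y)-\ell=I$.

\begin{theorem}[Component floors]\label{thm:parts}
\textup{[PROVED]}
\begin{enumerate}
\item[(i)] Every model satisfies $R\sqrt B\ge H(y)-\ell$.
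\item[(ii)] For every $I_0>0$, the infimum of $R^2B$ over calibrated models with $I=I_0$
is exactly $I_0^2$.
\item[(iii)] Every model satisfies $\Delta^2W\ge8\,I(c;h\mid y)=8\,(I-I(c;y))$. The
constant $8$ is optimal even among calibrated models, and for these the right side is
positive whenever $I>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Assume $\|\delta_c\|\le R$. Jensen's inequality gives $\E\Lambda(h)\ge\Lambda(\mu)$,
so
\[
\ell\ge-\E\log q_\mu(y)-\E\,\delta_y^\top(\mu_y-\mu)\ge H(y)-R\sqrt B .
\]

(ii) The lower bound is (i). For the upper bound take the simplex model with $m$ large and
$r=\log m+\log\log m$. In each context the tokens other than the most likely one have
total probability at most $me^{-r}=1/\log m$. So $H(q_h)\le\log2+1$, and the information
$I_m$ of this model lies in $[\log m-2,\log m]$.

Now use this feature with probability $\theta=I_0/I_m$, and set $h=0$ otherwise. Draw $y$
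from $q_h$. Then $\mu=0$ and $I=\theta I_m=I_0$. The token $y$ is uniform in both
branches, so it is independent of the branch. Hence
$\|\mu_y\|\le\E[\|h\|\mid y]=\theta r$, which tends to $I_0$ as $m\to\infty$.

(iii) Apply Theorem~\ref{thm:linear} to the law of $h$ given each value of $y$, use
$\gamma\ge8$, and average. The equality is the chain rule. In a calibrated model every
$q_h(y)$ is positive, so the law of $h$ given $y$ has the same null sets as the law of
$h$. Thus $I(c;h\mid y)=0$ forces $q_h$ to be almost surely constant, and then $I=0$.

For optimality take the calibrated simplex model with $m=2$. It has $\Delta=2$ and
\begin{equation}\label{eq:binary}
I=r\tanh r-\log\cosh r,\qquad B=r^2\tanh^2r,\qquad W=r^2/\cosh^2r .
\end{equation}
Here $c$ and $y$ are fair signs with correlation $\tanh^2r$. As $r\to0$ we get
$I(c;y)=O(r^4)$, $I\sim r^2/2$ and $\Delta^2W\sim4r^2$.
\end{proof}

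\begin{remark}[Neither component inherits the linear floor]
In \eqref{eq:binary}, $B\sim4I^2$ as $r\to0$. So no inequality $R^2B\ge CI$ with $C>0$
holds, even for two equally likely tokens. As $r\to\infty$, $W\to0$ while $I\to\log2$.
Conditional information therefore keeps a category from collapsing, but it does not by
itself keep the within-token variance away from zero.
\end{remark}

\section{Related work}\label{sec:related}

\paragraph{Information floors.}
The problem, the binary bound \eqref{eq:old}, the general conjecture and the question
about components are all due to Abrahao \cite{abrahao}. The proof there passes through the
chi-square divergence, which is where the small factors of $\bar q$ enter.

\paragraph{Bounded-range mechanisms.}
Dong, Durfee and Rogers \cite{dong} showed that if $\log(q/\nu)$ takes values in an
interval of length $t$, then
\[
\KL(q\|\nu)\le\psi(t)=\frac{t}{e^t-1}-1-\log\frac{t}{e^t-1}.
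\]
See also \cite[Lemma~3.2]{cesar}. Since $\psi(t)\le t^2/8$ and
$I\le\E\,\KL(q_h\|q_\mu)$, this gives $T\ge8I$, and we claim no novelty for that constant.
In the setting of Theorem~\ref{thm:curve} the same route gives
$I\le\E\,\psi(2R\|h-\mu\|)$. The right side can be as large as $(2-o(1))r$, which is twice
the true value. Lemma~\ref{lem:tilt} is a one-sided analogue of their bound, proved by the
classical interpolation method for Chebyshev systems \cite{karlin}.

\paragraph{Pinsker inequalities and symmetrized information.}
Ordentlich and Weinberger \cite{ow} found the best distribution-dependent constant in
Pinsker's inequality; see also \cite{berend}. Lemma~\ref{lem:pinsker} follows their
reduction to two points. The convexity of $f$ in $x$ is used, for another purpose, in
\cite{chen}. Covariance formulas for $I+L$ appear in work on channel capacity
\cite{aminian15} and on the Gibbs algorithm \cite{aminian21}. Our addition is the
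weighting of the two divergences that makes the resulting floor exact.

\paragraph{Simplex geometry.}
The simplex minimizes cross-entropy for a fixed number of balanced classes under norm
constraints \cite{lu}, and Theorem~\ref{thm:parts}(i) uses a Jensen step of the kind
standard in that work. Theorem~\ref{thm:curve} has a different objective, the mutual
information of the model's own conditionals. It also lets the number of tokens, their
marginal and the feature law vary freely.

\section{Discussion and limitations}

\paragraph{The combined picture.}
A large category does not make context cheaper in the way that was anticipated. The linear
price depends only on how evenly the category can be split. At high information the least
value of $R\sqrt D$ is $I+\log I+1+o(1)$, by Theorem~\ref{thm:curve}(iv).
Theorem~\ref{thm:parts}(i) ties identity dispersion to the loss on observed tokens, with
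no calibration assumption.

\paragraph{Limitations.}
\emph{Constants.} The constant $\gamma$ is much larger than $8$ only when one token
dominates. If no token has mass above $2/3$, then $\beta\ge1/3$, and the choice $x=5/9$
shows $\gamma(\beta)\le\gamma(1/3)<8.11$.

\emph{Range.} The threshold $r\ge10$ corresponds to about $6.7$ nats and is not optimized.
We do not determine $\cI(r)$ below it, nor the full nonlinear floor at a fixed marginal.

\emph{Scope.} The floors concern the features that enter the head. As lower bounds, they
do not imply the correlations reported in \cite{abrahao}.

\begin{thebibliography}{99}
\bibitem{abrahao} B. Abrahao. Neural collapse is forbidden: Information floors in language
models. arXiv:2607.09487, 2026.
\bibitem{aminian15} G. Aminian, H. Arjmandi, A. Gohari, M. Nasiri-Kenari, and U. Mitra.
Capacity of diffusion-based molecular communication networks over LTI-Poisson channels.
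\emph{IEEE Trans. Mol. Biol. Multi-Scale Commun.}, 2015.
\bibitem{aminian21} G. Aminian, Y. Bu, L. Toni, M. Rodrigues, and G. Wornell. An exact
characterization of the generalization error for the Gibbs algorithm. \emph{NeurIPS}, 2021.
\bibitem{berend} D. Berend, P. Harremo\"es, and A. Kontorovich. Minimum KL-divergence on
complements of $L_1$ balls. arXiv:1206.6544, 2012.
\bibitem{cesar} M. Cesar and R. Rogers. Bounding, concentrating, and truncating: Unifying
privacy loss composition for data analytics. arXiv:2004.07223, 2020.
\bibitem{chen} Z. Chen, A. Gohari, A. Javanmard, H. Lin, V. Mirrokni, C. Nair, and
D. P. Woodruff. A proof of the most informative Boolean function conjecture.
arXiv:2609.24931, 2026.
\bibitem{dong} J. Dong, D. Durfee, and R. Rogers. Optimal differential privacy composition
for exponential mechanisms. \emph{ICML}, 2020.
\bibitem{karlin} S. Karlin and W. J. Studden. \emph{Tchebycheff Systems: With Applications
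in Analysis and Statistics}. Interscience, 1966.
\bibitem{lu} J. Lu and S. Steinerberger. Neural collapse with cross-entropy loss.
arXiv:2012.08465, 2020.
\bibitem{ow} E. Ordentlich and M. J. Weinberger. A distribution dependent refinement of
Pinsker's inequality. \emph{IEEE Trans. Inform. Theory}, 51(5):1836--1840, 2005.
\bibitem{palomar} D. P. Palomar and S. Verd\'u. Lautum information. \emph{IEEE Trans.
Inform. Theory}, 54(3):964--975, 2008.
\bibitem{papyan} V. Papyan, X. Y. Han, and D. L. Donoho. Prevalence of neural collapse
during the terminal phase of deep learning training. \emph{PNAS}, 117(40):24652--24663,
2020.
\bibitem{wu} R. Wu and V. Papyan. Linguistic collapse: Neural collapse in (large) language
models. \emph{NeurIPS}, 2024.
\end{thebibliography}

\appendix
\section{Deferred proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:tilt}}

Let $U=z_c-\max_{c'}z_{c'}$ with $c\sim\nu$. Put $s=-\E U$ and $Q=\E e^U$. Then
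\[
\KL(q\|\nu)=\E[Ue^U]/Q-\log Q .
\]
If $s=0$, then $q=\nu$ and there is nothing to prove. Otherwise $U$ is nonconstant, so
$e^{-s}<Q<1$. The function $(1-e^{-t})/t$ decreases strictly to $0$, so there is $t>s$
with $(1-e^{-t})/t=(1-Q)/s$. Let $\tilde U$ equal $0$ with probability $\pi=1-s/t$ and
$-t$ otherwise. Then $\E\tilde U=-s$ and $\E e^{\tilde U}=Q$.

Choose $A_0,A_1,A_2$ so that $F(u)=ue^u-A_0-A_1u-A_2e^u$ satisfies $F(-t)=F'(-t)=F(0)=0$.
This linear system is nonsingular. Indeed, if $A_0+A_1u+A_2e^u$ has a double zero and
another zero, Rolle's theorem forces $A_2=0$, and then $A_0=A_1=0$.

By Rolle's theorem, $F''(u)=e^u(u+2-A_2)$ vanishes at some $u_0\in(-t,0)$. So $F$ is
concave on $(-\infty,u_0]$, where it lies below its zero tangent at $-t$. It is convex on
$[u_0,0]$, with nonpositive values at both ends. Thus $F\le0$ on $(-\infty,0]$, and
$\E F(U)\le0=\E F(\tilde U)$. The two matched moments now give
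$\E[Ue^U]\le\E[\tilde Ue^{\tilde U}]$. Hence
\[
\KL(q\|\nu)\le\E[\tilde Ue^{\tilde U}]/Q-\log Q=\kappa(\pi,t)\le G(s).\qquad\square
\]

\subsection{Proof of Lemma~\ref{lem:G}}

\paragraph{Monotonicity.}
We have $P=t^4/12+t^6/360+\cdots$, with nonnegative coefficients, and
\[
n=\frac{t^3}{P}\int_0^1(1-u)e^{-tu}\,du .
\]
Both factors are positive with negative derivative, so $N:=-n'>0$. Also $n\to\infty$ as
$t\to0$ and $n\to0$ as $t\to\infty$. The same monotonicity and limits follow for
$\pi=n/t$. So $t-n(t)=s$ has a unique solution, which is smooth in $s$ and exceeds $s$.

\paragraph{The maximizer.}
Fix $s>0$, let $t=s/(1-\pi)$, and put $Z=1-\pi+\pi e^t$. The positive function
$\kappa(\pi,t)$ tends to $0$ as $\pi\to0$. It also tends to $0$ as $\pi\to1$, since
$\kappa\le t-\log Z\le\log(1/\pi)$. So its supremum is attained at a critical point. We
have
\[
\partial_t\kappa=\frac{\pi(1-\pi)te^t}{Z^2},\qquad
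\partial_\pi\kappa=\frac{te^t}{Z^2}-\frac{e^t-1}{Z},\qquad
\frac{dt}{d\pi}=\frac{t}{1-\pi}.
\]
The critical-point equation is therefore $aZ=1+\pi t$. For given $t$ it is linear in
$\pi$, with solution $\pi=\pi(t)$. The constraint then reads $t-n(t)=s$, so the critical
point is unique.

At this point $Z=1/(a\eta)$. The identity $\pi te^t=(Z-1)/a$ gives the formula for $G$.
Differentiating in $s$ and using stationarity in $\pi$,
\[
G'(s)=\frac{\partial_t\kappa}{1-\pi}=\frac{Z-1}{aZ^2}=\eta(1-a\eta).
\]
This lies in $(0,1)$ because $a,\eta\in(0,1)$. If $s\ge10$, then $a\le0.1$ and
$n\le n(10)<0.005$, so $G'(s)\ge0.9/1.005>0.89$.

\paragraph{Two estimates for $n$.}
Since $n(3)>\frac12$, the condition $s\ge2.5$ implies $t\ge3$. Then $e^{-t}<0.05$, and
\begin{equation}\label{eq:n}
t^3n\le\frac{360\,(t-0.95)}{30+t^2}\le28,
\end{equation}
because $28t^2-360t+1182$ has negative discriminant. Next, $P'-P=t^2-2t+2-2e^{-t}$, and
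$e^t\ge1+t$ gives $(1-e^{-t})/(t-1+e^{-t})\ge1/t$. Hence
\begin{equation}\label{eq:N}
\frac Nn=\frac{P'}P-\frac1t-\frac{1-e^{-t}}{t-1+e^{-t}}
\le1+\frac{t^2-2t+2}{t^4/12+t^6/360}-\frac2t\le1 .
\end{equation}
The last inequality is equivalent to $(t-2)^3+t^5/30\ge4$, which holds for $t\ge3$.

\paragraph{Curvature.}
We have $ds/dt=1+N$, $\eta'=N\eta^2$ and $-a'\le t^{-2}$. For $t\ge3$ we also have
$0.95/t\le a\le1/3$, and \eqref{eq:N} gives $N/(1+N)\le n\eta$. Put $w=tn\eta^2$. Then
\[
G''(s)=\eta^2\,\frac{N(1-2a\eta)-a'}{1+N}
\le\eta^2\bigl(n\eta(1-2a\eta)+t^{-2}\bigr)
\le n\eta^3+\eta^2t^{-2}(1-1.9w).
\]
Since $s\le t$, it suffices to show $t^{3/2}G''(s)\le1.4$. There are three cases.
\begin{itemize}
\item If $1.9w\ge1$, drop the second term. The function $\sqrt n/(1+n)^3$ is largest at
$n=1/5$, where it is below $0.26$. By \eqref{eq:n}, $t^{3/2}G''\le0.26\sqrt{28}<1.4$.
\item If $1.9w<1$ and $t\le7$, then $t^{3/2}G''\le t^{1/2}w+t^{-1/2}(1-1.9w)$. This is a
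convex combination of $t^{1/2}/1.9$ and $t^{-1/2}$, and both are below $1.4$.
\item If $t\ge7$, use $n\le t^2/P$ to get $t^{3/2}G''\le t^{7/2}/P+t^{-1/2}$. Both terms
decrease in $t$. At $t=7$ they are below $1$ and $0.4$, since $7^{7/2}<908$ and
$P(7)>1045$. \hfill$\square$
\end{itemize}

\end{document}
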